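# Adversaries Who Do Not Know Who Is Stubborn: Tight Bounds for Disagreement in the Friedkin–Johnsen Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Friedkin–Johnsen model, every user has two private parameters: an innate opinion, and a stubbornness that determines how firmly this opinion is held. Tu, Neumann and Gionis (KDD 2023) showed that an attacker can sow discord without seeing the opinions, provided that these satisfy certain conditions and that every user has stubbornness one. We ask: *what can an attacker achieve if it does not know who is stubborn?*

For disagreement, we answer this question up to constant factors. Consider an attacker who sees only a connected, undirected, weighted network on $n$ users and may radicalize at most $k$ of them. The optimal worst-case ratio between the disagreement caused by a fully informed attacker and the expected disagreement caused by ours is
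$$\Theta\Big(\min\Big\{n,\ \frac{n^2}{k^2}+\frac nk\log n\Big\}\Big).$$
In particular, it is $\Theta(\log n)$ when $k=\Omega(n)$. The upper bound is attained by one efficiently sampled random set, simultaneously for all stubbornness values and all innate opinions. The lower bound holds on unweighted trees with known opinions. Polarization behaves differently: on some weighted networks the ratio is $\Omega(n^{1/7})$, even with known opinions and an unlimited budget.

## 1 Introduction

Some campaigns on social media aim to divide their audience rather than to persuade it. Chen and Rácz [4] and Gaitonde, Kleinberg and Tardos [8] formalized such campaigns in the Friedkin–Johnsen (FJ) model [7]. An attacker alters some innate opinions, and its success is measured by the *disagreement* or the *polarization* at equilibrium.

Tu, Neumann and Gionis [17] observed that an attacker can crawl a network far more easily than it can learn what the users think. They gave an attack that uses only the graph. For $k=\alpha n$ with constant $\alpha$, and under three conditions on the innate opinions, it is within a constant factor of the informed optimum. This factor is of order $\alpha^{-2}$ for small $\alpha$.

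However, the FJ model has a second private parameter. Users differ in how much weight they give to their own view, and this *stubbornness* is no more visible than the view itself. In [4, 17] it is set to one for everybody, so the graph determines the quadratic form that the attacker maximizes. Without this convention, the attacker does not even know its objective function. If users are very stubborn, it should look for a maximum cut. If they are easily swayed, it should radicalize entire communities. In general, the two regimes and all intermediate ones can be interleaved throughout the network.

This leads to our question: *Is there a single attack, computed from the graph alone, that works no matter who is stubborn?*

**Our Contributions.** First, we give such an attack for disagreement. On every connected undirected network, for all stubbornness values and all innate opinions, its expected value is within a factor $O(\min\{n,\ n^2/k^2+(n/k)\log n\})$ of the informed optimum (Theorem 2). The factor does not depend on the range of the edge weights or of the stubbornness values. For $k=\alpha n$ with $\alpha\le1/\log n$ it is $O(\alpha^{-2})$. This is the dependence on $\alpha$ obtained in [17], now without any condition on the users.

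Second, we show that this factor is optimal for every $k$, up to a constant (Theorem 9). The hard instances are unweighted trees in which all opinions are known to be zero, so the loss is caused by stubbornness alone.

Third, we show that no comparable guarantee holds for polarization. There, unknown stubbornness can cost a polynomial factor even when $k=n$ (Theorem 11). The guarantees of [17] are the same for both discord measures, so this difference does not appear in their analysis.

**Related work.** The two discord measures were studied together by Musco, Musco and Tsourakakis [12]. Abebe et al. [1] treat stubbornness as a parameter that a planner can modify. Cinus et al. [6] handle unknown innate opinions through queries, and Theologis et al. [16] through robust optimization of the average opinion. Paul et al. [13] study online control when the users' responsiveness to the planner is unknown. We are not aware of an earlier guarantee for maximizing discord under unknown stubbornness.

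Our proof uses several known tools. These are Littlewood–Paley estimates for Markov semigroups [15], dyadic truncation [3], multiplicative weights [2], and a rounding step in the spirit of contention resolution [5]. Lemma 8 resembles the pointwise Sobolev inequalities of Hajłasz [10]. We pay for all scales with one quantity that can grow by only $\log n$. This idea appears in measured descent [11]. With the entropy of the heat kernel, it appears in the electrical-flow bound of Gurel-Gurevich, Nachmias and Sachdeva [9], which sharpens [14].

## 2 Preliminaries

Let $G=(V,E,w)$ be a connected undirected graph with $n\ge4$ nodes, positive edge weights and Laplacian $L$. We write $\mathcal E(f,g)=f^\top Lg$ and
$$\mathcal E(f)=\mathcal E(f,f)=\sum_{\{u,v\}\in E}w_{uv}(f_u-f_v)^2,$$
and call $\mathcal E(f)$ the *energy* of $f$. Products, absolute values and inequalities of vectors are entrywise. All implicit constants are absolute.

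User $u$ has an innate opinion $s_u\in[0,1]$ and a stubbornness $\mu_u>0$. The expressed opinions evolve by
$$z_u^{(t)}=\frac{\mu_us_u+\sum_v w_{uv}z_v^{(t-1)}}{\mu_u+\sum_v w_{uv}}.$$
They converge to $z=Rs$, where $R=(M+L)^{-1}M$ and $M=\operatorname{diag}(\mu)$. The model of [17] is the case $\mu=\mathbf 1$. The discord measures are:

- **Disagreement:** $\mathcal D(s)=\mathcal E(Rs)$.
- **Polarization:** $\mathcal P(s)=\sum_u(z_u-\bar z)^2$, where $\bar z=\frac1n\sum_uz_u$.

Both are positive semidefinite quadratic forms on $\mathbb R^V$ that depend on $\mu$ and vanish on constant vectors. Let $\langle f,g\rangle=\sum_u\mu_uf_ug_u$, with norm $\|\cdot\|_\mu$.

**Lemma 1.** *The matrix $R$ is row-stochastic and self-adjoint for $\langle\cdot,\cdot\rangle$, with eigenvalues in $(0,1]$. None of the maps $f\mapsto Rf$, $f\mapsto f-Rf$ and $f\mapsto|f|$ increases the energy. Moreover, for all $x,f\in\mathbb R^V$,*
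$$\mathcal E(Rx,f)=\langle x-Rx,f\rangle=\sum_{u,v}\mu_uR_{uv}\,x_u(f_u-f_v).\tag{1}$$

Proofs that are not given in the main text appear in Appendix A.

## 3 Problem definition and algorithms

*Radicalizing* a set $S$ changes the innate opinions in $S$ to $1$. We denote the resulting vector by $s^S$. As in [4], the budget $k\in\{1,\dots,n\}$ is an upper bound on $|S|$. An attacker who knows $\mu$ and $s$ obtains
$$\mathrm{OPT}(\mu,s)=\max_{|S|\le k}\mathcal D(s^S).$$

**Problem 1.** *Given only $G$ and $k$, choose a random set $S$ with $|S|\le k$ such that*
$$\rho\cdot\mathbb E[\mathcal D(s^S)]\ \ge\ \mathrm{OPT}(\mu,s)\qquad\text{for all }\mu\in(0,\infty)^V\text{ and }s\in[0,1]^V,\tag{2}$$
*with $\rho$ as small as possible.*

We call such a set an *oblivious attack with ratio $\rho$*. The definition for polarization is the same, with $\mathcal P$ in place of $\mathcal D$.

Since $G$ is connected, $M+L$ is invertible for every nonzero $\mu\ge0$, and (2) extends to such $\mu$ by continuity. This shows that randomization is necessary. Indeed, a fixed set $S$ either contains two users or omits two users. If $s=\mathbf 0$ and only these two are stubborn, then $S$ causes no disagreement, although $\mathrm{OPT}>0$.

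**Theorem 2.** *For every $G$ and $k$, there is an oblivious attack on disagreement with ratio*
$$O\Big(\min\Big\{n,\ \frac{n^2}{k^2}+\frac nk\log n\Big\}\Big).$$
*It can be sampled in expected time polynomial in $n$ and $\log(w_{\max}/w_{\min})$.*

The running time refers to real arithmetic, with elementary functions and eigendecompositions as primitives. The attack also tolerates inexact edge weights.

**Corollary 3.** *If the attack is computed from $w$, while the true weights satisfy $w\le\tilde w\le\tau w$, then the bound of Theorem 2 grows by a factor of at most $\tau$.*

We first reduce Problem 1 to finding a suitable family of vectors (Section 3.1). Then we construct this family (Section 3.2) and give lower bounds (Section 3.3).

### 3.1 Dictionaries of attacks

Set $y=\mathbf 1-s\ge0$. Then $\mathcal D(s)=\mathcal D(y)$ and $\mathcal D(s^S)=\mathcal D(y-y\mathbf 1_S)$. Hence,
$$\mathrm{OPT}\ \le\ U:=\max_{|x|\le y}\mathcal D(x).$$

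Let $N(g)=\max\{\|g\|_\infty,\|g\|_1/k\}$. A vector $g\ge0$ with $N(g)\le1$ can be viewed as a fractional attack. A *dictionary* is a finite family of nonzero vectors $g\ge0$ with weights $c_g\ge0$. Its *load* on a user $u$ and its *value* are
$$\operatorname{load}(u)=\sum_gc_gN(g)\,g_u,\qquad \operatorname{val}=\sum_gc_g\,\mathcal D(yg).$$
The attacker can compute the load, but the value depends on $\mu$ and $s$. If the load is small, then many vectors of the dictionary can be played at once.

**Lemma 4.** *Given a dictionary with load at most $\beta$ on every user, one can sample in polynomial time a set $S$ with $|S|\le k$ such that, for all $\mu$ and $s$,*
$$\mathbb E[\mathcal D(s^S)]\ \ge\ \frac13\mathcal D(y)+\frac{e^{-8}}6\cdot\frac k{n\beta}\operatorname{val}.$$

### 3.2 One dictionary for all stubbornness values

We build the dictionary from a diffusion on $G$ that does not involve $\mu$. Fix a probability distribution $\kappa$ on $V$ with $\kappa_u\ge\frac1{2n}$ for all $u$. Let $K=\operatorname{diag}(\kappa)$ and $\|f\|_\kappa^2=\sum_u\kappa_uf_u^2$. The heat kernel $P_t=\exp(-tK^{-1}L)$ is stochastic and reversible with respect to $\kappa$. Thus the vector $p_{t,a}=P_t(\cdot,a)/\kappa_a$ satisfies
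$$\sum_u\kappa_u\,p_{t,a}(u)=1,\qquad K\,\partial_tp_{t,a}=-Lp_{t,a}.\tag{3}$$

*Times.* Let $d_{\max}$ be the largest weighted degree. For a shift $\theta\in[0,1]$, set $t_j=2^{j+\theta}/(32nd_{\max})$ and $H_j=P_{t_j}$. Note that $H_{j+1}=H_j^2$. Let $J$ be the first index with $t_J\ge n\ln(4n)/w_{\min}$. Write $\mathrm{TV}_j(u,v)$ for the total variation distance between rows $u$ and $v$ of $H_j$. Then
$$H_0(u,u)\ge\tfrac78\quad\text{and}\quad\mathrm{TV}_J(u,v)<\tfrac12\qquad\text{for all }u,v.\tag{4}$$
The first bound holds because the walk leaves $u$ at rate at most $2nd_{\max}$. For the second, note that $(\max f-\min f)^2\le n\mathcal E(f)/w_{\min}$. So the spectral gap of $K^{-1}L$ is at least $w_{\min}/n$, and $\mathrm{TV}_J\le\sqrt{2n}\,e^{-t_Jw_{\min}/n}$.

*Levels.* For $i\in\mathbb Z$, define
$$\psi_i(p)=\sqrt p\,\cos\big(\tfrac\pi2(\log_2p-i)\big)\quad\text{for }2^{i-1}<p<2^{i+1},$$
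and $\psi_i(p)=0$ for all other $p\ge0$. Since $\psi_i'(p)^2\le\big(\frac14+\frac{\pi^2}{4\ln^22}\big)/p$, we have
$$\sum_i\psi_i(p)^2=p,\qquad\int_0^\infty\psi_i'(p)^2\,dp\le8.\tag{5}$$
Set $\varphi_{j,a,i}=\sqrt{\kappa_a}\,\psi_i(p_{t_j,a})$. Then $\sum_i\varphi_{j,a,i}(u)^2=H_j(u,a)$.

*The dictionary.* For $0\le j<J$ and $a\in V$, let $\mathcal B_{j,a}$ be the indexed family of all nonzero products
$$g=\varphi_{j,a,i}\,\varphi_{j,b,l},\qquad b\in V,\quad i,l\in\mathbb Z.$$
We give $g\in\mathcal B_{j,a}$ the weight
$$c_g=\frac{t_jZ_{j,a}}{\kappa_a\,\sigma(g)},\qquad\text{where}\quad\sigma(g)=\frac{N(g)}{\|g\|_\infty}\quad\text{and}\quad Z_{j,a}=\sum_{g'\in\mathcal B_{j,a}}\sigma(g')\,\mathcal E(g').$$
Let $\mathcal B(\kappa,\theta)$ be the union of these weighted families. It has at most $4n^4J$ vectors, and it has the following two properties.

**Lemma 5.** *There is an explicit $\beta=O(\log n+n/k)$, with $\beta\geq 1$, such that for every $\kappa$ as above and uniformly random $\theta$, the dictionary $\mathcal B(\kappa,\theta)$ satisfies $\mathbb E_\theta\big[\sum_u\kappa_u\operatorname{load}(u)\big]\le\beta/2$.*

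**Lemma 6.** *For all $\kappa$ and $\theta$ as above, and all $\mu$ and $s$, the dictionary $\mathcal B(\kappa,\theta)$ satisfies $U=O(\operatorname{val}+\mathcal D(y))$.*

**Algorithm.** Lemma 5 controls only the average load. We obtain a bound for every user by repeatedly moving $\kappa$ towards the overloaded users.

> **Algorithm 1.** Input: $G$ and $k$.
>
> 1. If $k\le\sqrt n$, take the dictionary of all unit vectors $\mathbf 1_u$, each of weight $1$, and go to Step 4.
> 2. Set $\nu=\mathbf 1$ and repeat $Q=\lceil n\ln n\rceil$ times:
>    - Set $\kappa_u=\frac12\big(\nu_u/\|\nu\|_1+1/n\big)$.
>    - Draw $\theta$ until $\mathcal B(\kappa,\theta)$ satisfies $\sum_u\kappa_u\operatorname{load}(u)\le\beta$.
>    - Multiply each $\nu_u$ by $1+\operatorname{load}(u)/(2n\beta)$.
> 3. Take the union of the $Q$ accepted dictionaries, with all weights divided by $Q$.
> 4. Sample $S$ using Lemma 4.

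*Proof of Theorem 2.* Suppose that $k\le\sqrt n$. The dictionary has load $1$ and value $\sum_u\mathcal D(y\mathbf 1_u)$. By Cauchy–Schwarz, $\mathrm{OPT}\le2\mathcal D(y)+2k\operatorname{val}$. Lemma 4 gives ratio $O(n)$.

Now suppose that $k>\sqrt n$. By Lemma 5, each round needs at most two draws in expectation. Let $\ell_r(u)=\operatorname{load}(u)/(2n\beta)$ in round $r$. The choice of $\kappa$ gives $\ell_r(u)\le1$ and $\sum_u\nu_u\ell_r(u)\le\|\nu\|_1/n$. Since $2^x\le1+x$ on $[0,1]$, at the end we have
$$2^{\sum_r\ell_r(u)}\le\nu_u\le n(1+1/n)^Q\le e^{2Q/n}.$$
So the final dictionary has load at most $4\beta/\ln2<6\beta$ on every user. Its value is the average of the $Q$ values, so it still satisfies the bound of Lemma 6. Lemma 4 gives ratio $O(n\beta/k)=O(n^2/k^2+(n/k)\log n)$, which is also $O(n)$ in this range. ∎

**Analysis.** The main work is Lemma 6, which must hold for a vector $\mu$ that played no role in the construction. We prove it in two steps. The first concerns only the FJ dynamics. Define
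$$\mathcal C(f)=\big\langle y,\ R|f|-|Rf|\big\rangle .$$
This measures the cancellation that occurs when users average values of opposite signs. The next lemma says that an attack can raise the disagreement by a large factor only if some vector of low energy has large cancellation.

**Lemma 7.** *If $\mathcal C(f)\le\Lambda\sqrt{\mathcal E(f)}$ for all $f\in\mathbb R^V$, then $\sqrt U\le4\Lambda+7\sqrt{\mathcal D(y)}$.*

The second step concerns only the graph. It shows that the dictionary separates *every* pair of users on which $f$ changes sign. Therefore it does not matter which pairs the hidden matrix $R$ makes important.

**Lemma 8.** *For every $f\in\mathbb R^V$ there are vectors $\gamma_0,\dots,\gamma_{J-1}\ge0$ such that:*

1. $\sum_j\|\gamma_j\|_\kappa^2/t_j\le4\mathcal E(f)$;
2. *the vector $F=\sum_jH_j\gamma_j$ has $\mathcal E(F)\le4\mathcal E(f)$;*
3. *whenever $f_uf_v\le0$,*
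$$d(u,v):=\sum_{j,a}\gamma_j(a)\sum_{g\in\mathcal B_{j,a}}(g_u-g_v)^2\ \ge\ \frac{|f_v|}{128}.$$

*Proof.* Let $h$ range over the truncations $\min\{2^i,\max\{2^{i-1},\pm f\}\}$, for $i\in\mathbb Z$ and both signs. On each edge we have $\sum_h|h_u-h_v|\le|f_u-f_v|$, and so $\sum_h\mathcal E(h)\le\mathcal E(f)$. Define
$$\gamma_j=\Big(\sum_h(h-H_jh)^2\Big)^{1/2}.$$

For every $\lambda\ge0$, we have
$$\sum_j\frac{(1-e^{-\lambda t_j})^2}{t_j}\le\sum_j\min\{\lambda^2t_j,1/t_j\}\le4\lambda,\qquad\sum_jt_j\lambda^2e^{-2\lambda t_j}\le2\int_0^\infty\lambda^2e^{-2\lambda t}dt=\lambda .$$
We apply these bounds in an eigenbasis of $K^{-1}L$. The first gives $\sum_j\|h-H_jh\|_\kappa^2/t_j\le4\mathcal E(h)$, and summing over $h$ proves Part 1. The second gives $\sum_jt_j\|K^{-1}LH_jF\|_\kappa^2\le\mathcal E(F)$. Part 2 then follows from
$$\mathcal E(F)=\sum_j\mathcal E(H_jF,\gamma_j)\le\sum_j\|K^{-1}LH_jF\|_\kappa\|\gamma_j\|_\kappa\le\sqrt{\mathcal E(F)}\cdot2\sqrt{\mathcal E(f)}.$$

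For Part 3, let $A_j=\sum_b\sqrt{H_j(u,b)H_j(v,b)}$. The product form of the dictionary and Cauchy–Schwarz give
$$\sum_{g\in\mathcal B_{j,a}}g_u^2=H_j(u,a),\qquad\sum_{g\in\mathcal B_{j,a}}g_ug_v\le A_j\sqrt{H_j(u,a)H_j(v,a)}.\tag{6}$$
Consequently,
$$d(u,v)\ge\sum_j(1-A_j)\big((H_j\gamma_j)_u+(H_j\gamma_j)_v\big).\tag{7}$$

We may assume that $2^i\le|f_v|<2^{i+1}$ for some $i$. Take the truncation $h$ with this $i$ and the sign of $f_v$. Its values lie in an interval of length $r=2^{i-1}>|f_v|/4$, and $h_v-h_u=r$. Set $\delta_j=(H_jh)_v-(H_jh)_u$, so that $\delta_j\le r\,\mathrm{TV}_j(u,v)$. By (4), we have $\delta_0\ge3r/4$ and $\delta_J<r/2$. Let $j^*$ be the first index with $\delta_{j^*}<r/2$.

For $j<j^*$ we have $\mathrm{TV}_j(u,v)\ge\frac12$. The standard inequality $A_j^2+\mathrm{TV}_j(u,v)^2\le1$ then gives $1-A_j\ge\frac18$. Furthermore, $H_jh-H_{j+1}h=H_j(h-H_jh)$ and $|h-H_jh|\le\gamma_j$, so
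$$\delta_j-\delta_{j+1}\le(H_j\gamma_j)_u+(H_j\gamma_j)_v .$$
Restricting (7) to $j<j^*$ yields $d(u,v)\ge(\delta_0-\delta_{j^*})/8\ge r/32\ge|f_v|/128$. ∎

*Proof of Lemma 6.* Fix $f$, and take $\gamma_j$, $F$ and $d$ from Lemma 8. For every user $u$,
$$(R|f|)_u-|(Rf)_u|\le2\sum_{v:\,f_uf_v\le0}R_{uv}|f_v|.$$
To see this, use $|(Rf)_u|\ge(Rf)_u$ if $f_u\ge0$, and $|(Rf)_u|\ge-(Rf)_u$ otherwise. By Part 3,
$$\mathcal C(f)\le256\sum_{u,v}\mu_uR_{uv}\,y_u\,d(u,v).$$
Now write $(g_u-g_v)^2=2g_u(g_u-g_v)-(g_u^2-g_v^2)$. Using (1) and the equality in (6), we get
$$\sum_{u,v}\mu_uR_{uv}\,y_u\,d(u,v)=2\sum_{j,a}\gamma_j(a)\sum_{g\in\mathcal B_{j,a}}\mathcal E\big(R(yg),g\big)-\mathcal E(Ry,F).\tag{8}$$
By Cauchy–Schwarz and the choice of the weights,
$$\sum_{g\in\mathcal B_{j,a}}\mathcal E\big(R(yg),g\big)\le\sum_{g\in\mathcal B_{j,a}}\sqrt{\mathcal D(yg)\,\mathcal E(g)}\le\Big(\frac{\kappa_a}{t_j}\sum_{g\in\mathcal B_{j,a}}c_g\mathcal D(yg)\Big)^{1/2}.$$
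By Cauchy–Schwarz over $(j,a)$ and Part 1, the first term on the right of (8) is therefore at most $4\sqrt{\mathcal E(f)\operatorname{val}}$. By Part 2, we have $|\mathcal E(Ry,F)|\le2\sqrt{\mathcal D(y)\mathcal E(f)}$. So Lemma 7 applies with $\Lambda=1024\sqrt{\operatorname{val}}+512\sqrt{\mathcal D(y)}$. ∎

*Proof of Corollary 3.* The true energy satisfies $\mathcal E\le\tilde{\mathcal E}\le\tau\mathcal E$. Lemmas 5 and 8 concern only the known weights. Lemmas 4 and 7 and identity (8) hold for the true network. When bounding (8), use $\tilde{\mathcal E}(g)\le\tau\mathcal E(g)$, $\tilde{\mathcal E}(F)\le\tau\mathcal E(F)$ and $\mathcal E(f)\le\tilde{\mathcal E}(f)$. This multiplies $\Lambda$ by $\sqrt\tau$. The case $k\le\sqrt n$ does not use the weights. ∎

### 3.3 Lower bounds

The following bounds apply to attackers with unlimited computational power. They need (2) only for $s=\mathbf 0$, so they remain valid when the opinions are known.

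**Theorem 9.** *For all $n\ge4$ and $1\le k\le n$, every oblivious attack on disagreement has ratio*

1. *$\Omega(\min\{n,n^2/k^2\})$ on the unweighted balanced double star with $n$ nodes, and*
2. *$\Omega((n/k)\log k)$ on the unweighted path with $n$ nodes.*

In the first instance, the attacker cannot find the few stubborn users. In the second, it knows neither where to attack nor at which length scale. For even $n$ and $k\ge n/2$, the second proof gives all users the same stubbornness. Thus a single unknown number already costs $\Omega(\log n)$, while by Theorem 2 all $2n$ private parameters together cost $O(\log n)$.

Combining Theorem 2 with Part 1 for $k\le\sqrt n$, and with both parts otherwise, gives our main result.

**Corollary 10.** *The best ratio in Problem 1, in the worst case over connected graphs with $n$ nodes, is $\Theta(\min\{n,\ n^2/k^2+(n/k)\log n\})$.*

For polarization, a large budget does not bring the ratio down to a logarithm.

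**Theorem 11.** *For infinitely many $n$, there is a connected weighted graph with $n$ nodes on which, for every $k\ge n^{2/7}$, every oblivious attack on polarization has ratio $\Omega(n^{1/7})$.*

## 4 Conclusion

We determined, up to constants, how much an attacker on disagreement loses in the worst case when it knows the network but nothing about its users. With a linear budget the loss is logarithmic, whereas for polarization it can be polynomial.

For platforms, this means that keeping user attributes private offers limited protection against large campaigns that target disagreement, at least in this model. Our results describe a limit of such protection and do not provide a practical attack. The constants and the running time are large, and we have not run experiments.

It remains open to find the right exponent for polarization. It would also be interesting to treat directed networks, where the self-adjointness behind Lemma 1 is lost.

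## A Omitted proofs

### A.1 Proof of Lemma 1

The matrix $M+L$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Hence its inverse is nonnegative. Also $R\mathbf 1=\mathbf 1$, because $L\mathbf 1=\mathbf 0$.

The operator $M^{-1}L$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$. We have $R=(I+M^{-1}L)^{-1}$ and $\mathcal E(f)=\langle f,M^{-1}Lf\rangle$. Diagonalizing proves the claims about $R$ and $I-R$. The claim about $|f|$ holds edge by edge. Finally, (1) follows from $LR=M(I-R)$ and self-adjointness. ∎

### A.2 Proof of Lemma 4

Discard the vectors of weight zero. Set $\hat g=g/N(g)$ and $q_g=\frac k{n\beta}c_gN(g)^2$. Then $\sum_gq_g\hat g_u\le k/n$ for every $u$. Since $N(\hat g)=1$, we have $\|\hat g\|_\infty\ge k/n$, and hence $q_g\le1$.

Draw independent variables $\xi_g\in\{-1,0,1\}$, where each nonzero value has probability $q_g/2$. Define
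$$T=\sum_g|\xi_g|\,\hat g,\qquad W_u=\exp(-T_u-\|T\|_1/k),\qquad\omega_{g,u}=\mathbb E[W_u\mid\xi_g\ne0].$$
Conditioned on $\xi_g\neq0$, both $T_u$ and $\|T\|_1/k$ have expectation at most $2$. So $\omega_{g,u}\ge e^{-4}$ by Jensen's inequality. By independence, $\omega_{g,u}$ is an explicit product with one factor per vector, and can be computed efficiently. Set
$$x_u=e^{-4}\,W_u\sum_g\frac{\xi_g\,\hat g_u}{\omega_{g,u}}.$$
Then $|x_u|\le W_uT_u$, which implies $\|x\|_\infty\le1$ and $\|x\|_1\le k$. Since $W_u$ does not depend on the signs, $\mathbb E[\xi_gx]=e^{-4}q_g\hat g$.

The variables $\xi_g/\sqrt{q_g}$ are orthonormal, and $\mathcal D(yx)$ is a sum of squares of linear forms in $x$. Bessel's inequality therefore gives
$$\mathbb E[\mathcal D(yx)]\ge e^{-8}\sum_gq_g\mathcal D(y\hat g)=e^{-8}\frac k{n\beta}\operatorname{val}.$$

Choose $\pi$ uniformly among $\mathbf 0$, $x_+$ and $x_-$, where $x_\pm$ are the positive and negative parts of $x$. Place consecutive half-open intervals of lengths $\pi_u$ in $[0,k)$. Let $S$ consist of the users whose interval meets a uniformly shifted copy of $\mathbb Z$. Then $|S|\le k$ and $\Pr[u\in S\mid\pi]=\pi_u$. By convexity, $\mathbb E[\mathcal D(s^S)\mid\pi]\ge\mathcal D(y-y\pi)$. The lemma now follows from
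$$\mathcal D(y-yx_+)+\mathcal D(y-yx_-)\ge\tfrac12\mathcal D(yx).\qquad∎$$

### A.3 Proof of Lemma 5

*Step 1: each level has bounded energy over all times.* Fix $a$ and $i$, and let
$$\Psi(p)=\int_0^\infty\min\{p,r\}\,\psi_i'(r)^2\,dr.$$
By (5), we have $0\le\Psi(p)\le8\min\{p,2^{i+1}\}$. For $p\ge q$, Cauchy–Schwarz gives
$$(\psi_i(p)-\psi_i(q))^2\le(p-q)\int_q^p\psi_i'(r)^2dr=-(p-q)\big(\Psi'(p)-\Psi'(q)\big).$$
Together with (3), this yields
$$\frac d{dt}\sum_u\kappa_u\Psi(p_{t,a}(u))=-\mathcal E\big(p_{t,a},\Psi'(p_{t,a})\big)\ge\mathcal E(\psi_i(p_{t,a})).$$
By (3), the sum on the left always lies between $0$ and $8\min\{1,2^{i+1}\}$. Integrating, we obtain
$$\mathbb E_\theta\sum_jt_j\sum_a\mathcal E(\varphi_{j,a,i})\le\frac1{\ln2}\sum_a\kappa_a\int_0^\infty\mathcal E(\psi_i(p_{t,a}))\,dt\le12\min\{1,2^{i+1}\}.\tag{9}$$

*Step 2: high levels have small support.* By (3) and $\kappa_u\ge\frac1{2n}$, the support of $\varphi_{j,a,i}$ has at most $n2^{2-i}$ users. In particular, only levels $i\le\log_2(4n)$ occur. Put $\sigma_i=1+\frac nk\min\{1,2^{2-i}\}$.

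If $g=\varphi\varphi'$ has factors of levels $i$ and $l$, then $\sigma(g)\le1+|\operatorname{supp}g|/k\le\min\{\sigma_i,\sigma_l\}$. Therefore,
$$\sigma(g)(g_u-g_v)^2\le2\sigma_i(\varphi'_u)^2(\varphi_u-\varphi_v)^2+2\sigma_l\,\varphi_v^2(\varphi'_u-\varphi'_v)^2.$$
Summing over both factors and all edges, and using $\sum_{a,i}\varphi_{j,a,i}^2=\mathbf 1$, gives
$$\sum_aZ_{j,a}\le4\sum_{a,i}\sigma_i\,\mathcal E(\varphi_{j,a,i}).\tag{10}$$

*Step 3: the load.* For fixed $j$, $a$ and $u$, at most two levels have $\varphi_{j,a,i}(u)\neq0$. Each of them satisfies $\|\varphi_{j,a,i}\|_\infty\le2\sqrt{H_j(u,a)}$. Hence $\sum_i\|\varphi_{j,a,i}\|_\infty\varphi_{j,a,i}(u)\le2\sqrt2\,H_j(u,a)$. Applying this to both factors gives
$$\sum_{g\in\mathcal B_{j,a}}\|g\|_\infty\,g_u\le8H_j(u,a).$$
We have $c_gN(g)=t_jZ_{j,a}\|g\|_\infty/\kappa_a$ and $\sum_u\kappa_uH_j(u,a)=\kappa_a$. So $\sum_u\kappa_u\operatorname{load}(u)\le8\sum_{j,a}t_jZ_{j,a}$. By (9) and (10), its expectation is at most
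$$384\sum_{i\le\log_2(4n)}\sigma_i\min\{1,2^{i+1}\}=O(\log n+n/k).$$
We let $\beta$ be twice the expression on the left. ∎

### A.4 Proof of Lemma 7

By (1), $\mathcal D(x)=\langle x,R(I-R)x\rangle$. Set $D_0=\mathcal D(y)=\mathcal E(Ry)$ and
$$U'=\max_{|x|\le y}\langle x,R^2(I-R)x\rangle .$$

*Step 1: comparing $U$ with $U'$.* Let $x$ attain $U$, and put $f=(I-R)Rx$. By Lemma 1, we have $\mathcal E(|f|)\le\mathcal E(f)\le U$. Using (1),
$$U=\langle x,f\rangle\le\langle y,|f|\rangle=\langle y,|Rf|\rangle+\mathcal C(f)+\mathcal E(Ry,|f|).$$
The first term on the right equals $\langle x',R^2(I-R)x\rangle$ for $x'=y\operatorname{sign}(Rf)$. It is at most $U'$ by Cauchy–Schwarz, because $R^2(I-R)$ is positive semidefinite. Thus,
$$U\le U'+(\Lambda+\sqrt{D_0})\sqrt U.\tag{11}$$

*Step 2: bounding $U'$.* Now let $x$ attain $U'$. For $c\in[-1,1]$, put $f_c=R(x-cy)$. Since $|x-cy|\le(1+|c|)y$, we have $\mathcal E(f_c)\le(1+|c|)^2U$.

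For real numbers with $|a|\le b$, it holds that $a^2+b^2=b\int_{-1}^1|a-cb|\,dc$. We apply this entrywise to $|Rx|\le Ry$ and to $|R^2x|\le R^2y$. Since $R$ has eigenvalues in $(0,1]$,
$$\begin{aligned}U'&\le\|Rx\|_\mu^2-\|R^2x\|_\mu^2\\&\le\big(\|Rx\|_\mu^2+\|Ry\|_\mu^2\big)-\big(\|R^2x\|_\mu^2+\|R^2y\|_\mu^2\big)\\&=\int_{-1}^1\Big(\langle Ry,|f_c|\rangle-\langle R^2y,|Rf_c|\rangle\Big)dc.\end{aligned}$$
By (1), the integrand equals
$$\mathcal C(f_c)+\langle y-R^2y,|Rf_c|\rangle=\mathcal C(f_c)+\mathcal E(Ry+R^2y,|Rf_c|).$$
By Lemma 1, this is at most $(\Lambda+2\sqrt{D_0})\sqrt{\mathcal E(f_c)}$. Integrating gives $U'\le3(\Lambda+2\sqrt{D_0})\sqrt U$. Substituting into (11) proves the lemma. ∎

### A.5 Proof of Theorem 9

Throughout, $s=\mathbf 0$, so $s^S=\mathbf 1_S$. Recall that we may give some users stubbornness zero.

*Part 1.* The graph consists of two adjacent hubs, with the other nodes split as evenly as possible between them as leaves. Each hub has at least $n'=\lfloor n/2\rfloor-1\ge n/5$ leaves. Let $m=\min\{k,n'\}\ge k/5$. Choose independent, uniformly random sets $T_1$ and $T_2$ of $m$ leaves of the two hubs. These leaves get stubbornness $1/m$, and all other users get $0$.

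Fix $S$ with $|S|\le k$. Let $X_i=|S\cap T_i|$ and $X=X_1+X_2$, and let $z_1,z_2\in[0,1]$ be the opinions of the hubs. A leaf $u\in T_i$ satisfies $z_u-z_i=(\mathbf 1_S(u)-z_i)/(m+1)$, and every other leaf agrees with its hub. The equilibrium equations of the hubs then give
$$z_1+z_2=\frac Xm,\qquad z_1-z_2=\frac{X_1-X_2}{3m+2}.$$
Taking $S=T_1$ shows that $\mathrm{OPT}\ge1/25$. For general $S$, since $X$ is an integer,
$$\mathcal D(\mathbf 1_S)\le\frac{X^2}{m^2}+\frac{X+2m(X/m)^2}{m^2}\le\frac{4X^2}{m^2}.$$
The variable $X$ is a sum of nonpositively correlated indicators, with $\mathbb EX\le km/n'$. Hence $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$, and the average of $\mathcal D(\mathbf 1_S)$ over $T_1,T_2$ is at most $100(1/n+k^2/n^2)$. Averaging (2) over $T_1,T_2$ proves Part 1.

*Part 2.* We may assume that $k\ge2$. Let $m=\min\{k,\lfloor n/2\rfloor\}$, and take $\lfloor n/(2m)\rfloor$ disjoint segments of $2m$ consecutive nodes. For a segment $I$ and a power of two $\ell\in[2,m]$, give stubbornness $\ell^{-2}$ to the users in $I$ and $0$ to all others.

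Users outside $I$ agree with the nearest endpoint of $I$. So the disagreement $\mathcal D_{I,\ell}$ satisfies
$$\ell^2\,\mathcal D_{I,\ell}(\mathbf 1_S)=\mathbf 1_{S\cap I}^\top\,\eta(\ell^2L_I)\,\mathbf 1_{S\cap I},\qquad\eta(r)=\frac r{(1+r)^2},$$
where $L_I$ is the Laplacian of the segment. Since $\eta(r)\le\min\{r,1/r\}$, we have $\sum_\ell\eta(\ell^2\lambda)\le3$ for all $\lambda\ge0$. Thus every $S$ with $|S|\le k$ satisfies
$$\sum_{I,\ell}\ell^2\,\mathcal D_{I,\ell}(\mathbf 1_S)\le3k.\tag{12}$$

Next we bound the informed optimum. Identify $I$ with $\{1,\dots,2m\}$ and put $b=\lfloor m/\ell\rfloor$. Let $f_u=\sin(\pi u/\ell)$ for $u\le2b\ell$, and $f_u=0$ otherwise. The set $S^*=\{u:f_u>0\}$ has at most $m\le k$ users. We have $f\perp\mathbf 1$, and
$$\mathbf 1_{S^*}^\top f\ge\frac{b\ell}2,\qquad f^\top f=b\ell,\qquad f^\top L_If\le\frac{2\pi^2b}\ell,\qquad f^\top L_I^+f\le2b\ell^3.$$
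The last bound holds because $f^\top L_I^+f$ is the sum of the squared prefix sums of $f$.

As $1/\eta(r)=r+2+1/r$, we get $f^\top\eta(\ell^2L_I)^+f\le24b\ell$. By Cauchy–Schwarz,
$$\ell^2\,\mathcal D_{I,\ell}(\mathbf 1_{S^*})\ge\frac{(b\ell/2)^2}{24b\ell}\ge\frac m{192}.$$
Multiply (2) by $\ell^2$, sum over all pairs $(I,\ell)$, and use (12). This gives
$$3k\rho\ge\Big\lfloor\frac n{2m}\Big\rfloor\lfloor\log_2m\rfloor\frac m{192}=\Omega(n\log k).\qquad∎$$

### A.6 Proof of Theorem 11

*The graph.* Let $q\ge2$ be a power of two. The plane $\mathbb F_q^2$ has $q^2$ points and $q^2$ non-vertical lines. Each line has $q$ points, each point lies on $q$ of these lines, and two lines share at most one point. We use three types of users.

- For each line, take a $q\times q$ Hadamard matrix whose columns are indexed by the points of the line. Pad its rows and their negatives with zeros, obtaining $2q$ vectors $h\in\{0,\pm1\}^{\mathbb F_q^2}$. Each vector is a user, called a *source* of this line. There are $2q^3$ sources.
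- For each point $a$ there are $q^5$ *listeners*. Each is joined to every source $h$ with weight $1+h_a$, omitting edges of weight zero. Every listener has weighted degree $2q^3$.
- A *root* $o$ is joined to every source with weight $W$.

Thus $n=q^7+2q^3+1$. Let $s=\mathbf 0$. For a hidden point $p$, call the $2q^2$ sources of the lines through $p$ *active*. The root and the active sources get stubbornness $W^2$, and all other users get $0$.

*The equilibrium.* Fix any $S$ and let $x=\mathbf 1_S$. As $W\to\infty$, the root and the active sources express their innate opinions, and the other sources express $x_o$. The sources of each line sum to the zero vector. So in the limit, a listener of $a$ expresses $c+v_p(a)/(2q^3)$, where
$$c=x_o+\frac1{2q^3}\sum_{h\text{ active}}(x_h-x_o),\qquad v_p=\sum_{\ell\ni p}v_\ell,\qquad v_\ell=\sum_{h\text{ source of }\ell}x_h\,h.$$

*The informed attacker.* Radicalize the $q^2\le k$ sources with $h_p=1$. The columns of a Hadamard matrix are orthogonal, so $v_p=q^2\mathbf 1_p$. The listeners of $p$ then differ from all other listeners by $1/(2q)$. Pairing them with the listeners of another point shows that the limiting polarization is at least $q^5\cdot\frac12(2q)^{-2}=q^3/8$.

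*A fixed set.* The rows of a Hadamard matrix are orthogonal, so $\|v_\ell\|_2^2\le q^2$ for every $S$. Lines through $p$ meet only at $p$. Therefore,
$$\|v_p\|_2^2\le q\sum_{\ell\ni p}v_\ell(p)^2+\sum_{\ell\ni p}\|v_\ell\|_2^2.$$
Each of the two terms has average at most $q^3$ over the $q^2$ choices of $p$. Since $|c-x_o|\le1/q$, the limiting polarization is at most
$$\sum_u(z_u-c)^2\le2q^2+\frac{2q^3+1}{q^2}+\frac{\|v_p\|_2^2}{4q},$$
whose average over $p$ is at most $4q^2$.

There are finitely many pairs $(p,S)$. So for a large enough finite $W$, the informed optimum is at least $q^3/9$ for every $p$, while every fixed set has average polarization at most $5q^2$. Averaging the polarization version of (2) over $p$ gives $\rho\ge q/45=\Omega(n^{1/7})$. ∎
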